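\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{The number of subgradient reflections needed to solve a convex
inequality in Euclidean space}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iterates of the subgradient reflector $2\Pi_{f_{\le0}}-I$, where
$f:\R^n\to\R$ is a convex function with a Slater point $\hat x$. Put
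$\kappa=LR/|f(\hat x)|$, where $R$ bounds the initial distance to $\hat x$ and
$L$ bounds the subgradients. We prove that the iterates enter the set
$\{f\le0\}$ after a number of steps bounded in terms of $n$ and $\kappa$ alone.
For every $n\ge4$, the worst-case number lies between $(c\kappa)^{(n+3)/2}$ and
$(C\kappa)^{(n+3)/2}$, with absolute constants $c,C>0$. An application to
variational inequalities is included.
\end{abstract}

\section{Introduction}

A convex inequality asks for a point of the set
$f_{\le0}:=\{x\in\R^n\mid f(x)\le0\}$, where $f:\R^n\to\R$ is convex. A standard
way to approach such a point, going back to Polyak \cite{Pol}, is to repeat the
relaxed subgradient projection
\begin{equation}\label{eq:relax}
x^{k+1}=x^k-\alpha\frac{f(x^k)}{\|g^k\|^2}\,g^k,\qquad g^k\in\partial f(x^k),
\end{equation}
for as long as $f(x^k)>0$.

Cegielski, Gibali, Reich and Zalas \cite{CGRZ}, extending a method of Fukushima
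\cite{F86}, use relaxed projections onto half-spaces of this kind to solve
variational inequalities. Their analysis rests on the fact that, under a
closedness assumption, an $\alpha$-relaxed cutter with $0<\alpha<2$ is
quasi-shrinking on bounded sets \cite[Proposition 2.11]{CGRZ}. The value
$\alpha=2$ is excluded. They observe, however, that the reflector of a
half-space is quasi-shrinking as well \cite[Remark 2.12]{CGRZ}. In fact, it
reaches its fixed point set in a single step. It is also the operator
\eqref{eq:relax} with $\alpha=2$ and $f$ affine. This suggests the following
question: \emph{how many steps does the same operator need when $f$ is an
arbitrary convex function?}

The closest earlier results are due to Motzkin and Schoenberg \cite{MS}. They
proved that reflecting in the farthest of finitely many half-spaces terminates
if their intersection has an interior point, and that the same is true for the
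metric reflector of a compact convex body. Goffin \cite{Gof} related termination
for polyhedra to condition numbers. Athreya, Burdzy and Duarte
\cite[Theorem 2.1]{ABD} proved termination, without an estimate, for finitely
many homogeneous half-spaces used in any order. The finitely convergent
subgradient methods for nonlinear $f$ of which we are aware do not use
\eqref{eq:relax} as it stands. They enlarge or prescribe the steps by means of
an auxiliary sequence; see \cite{F82,DI,BWWX,KRZ,BT}. We know of no published
bound on the number of unmodified subgradient reflections for a general convex
function.

Here we find the order of this number in every dimension $n\ge4$. Let
$N_n(\kappa)$ be the largest possible number of steps of \eqref{eq:relax} with
$\alpha=2$ over all problems in $\R^n$ whose Slater condition number is at most
$\kappa$ (Definition \ref{def:N}). Theorems \ref{th:upper} and \ref{th:lower}
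state that
\begin{equation}\label{eq:main}
(c\kappa)^{(n+3)/2}\le N_n(\kappa)\le(C\kappa)^{(n+3)/2}
\qquad\text{for all }n\ge4,\ \kappa>1.
\end{equation}
Throughout, $c$ and $C$ are positive absolute constants which may change from
line to line. So reflections solve the inequality exactly, without any
parameters and within a uniform number of steps. On the other hand, this number
is exponential in $n$ for every large fixed $\kappa$, whereas a tuned
perceptron-type method needs only $O(\kappa^2)$ steps. The exponent in
\eqref{eq:main} has three sources. An extremal orbit uses about
$\kappa^{(n-3)/2}$ directions, returns to each of them about $\kappa$ times, and
makes about $\kappa^2$ short steps before each change of direction.

Section \ref{sec:pre} collects two elementary facts, and Section \ref{sec:alg}
states the method and the assumptions. The upper bound is proved in Section
\ref{sec:con} and the lower bound in Section \ref{sec:low}. Section
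\ref{sec:app} returns to variational inequalities. A counting lemma is deferred
to the Appendix.

\section{Preliminaries}\label{sec:pre}

\begin{definition}
Let $f:\R^n\to\R$ be convex with $f_{\le0}\neq\emptyset$. Let $f(x)>0$ and
$g\in\partial f(x)$, so that $g\ne0$. The point
\[
x':=x-2hg,\qquad\text{where }h:=f(x)/\|g\|^2,
\]
is a \texttt{subgradient reflection} of $x$.
\end{definition}

\begin{lemma}\label{lem:id}
In this situation, let $\ell(v):=f(x)+\ip{g}{v-x}$. Then $\ell\le f$ and
\begin{equation}\label{eq:id}
\|x'-v\|^2=\|x-v\|^2+4h\,\ell(v)\qquad\text{for all }v\in\R^n.
\end{equation}
In particular, $\|x'-v\|\le\|x-v\|$ for $v\in f_{\le0}$.
\end{lemma}

\begin{proof}
The first claim is the subgradient inequality. For \eqref{eq:id}, expand the
square and use $h\|g\|^2=f(x)$.
\end{proof}

Conversely, $\ell$ can be recovered from $x$, $x'$ and the value $f(x)$.

\begin{definition}
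Let $x\ne x'$ and $\varphi>0$. The \texttt{function of the step} $x\to x'$ with
value $\varphi$ is the affine function $\ell=\ip{g}{\cdot}-b$, where
\begin{equation}\label{eq:step}
g:=2\varphi\,\frac{x-x'}{\|x-x'\|^2},\qquad
b:=\varphi\,\frac{\|x\|^2-\|x'\|^2}{\|x-x'\|^2}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:real}
For $0\le k<N$, let $\ell_k$ be the function of a step $x^k\to x^{k+1}$ with
value $\varphi_k$. Suppose that $\ell_j(x^k)\le\varphi_k$ for all $j,k<N$. Then
each $x^{k+1}$ is a subgradient reflection of $x^k$ for $f:=\max_j\ell_j$.
\end{lemma}

\begin{proof}
By \eqref{eq:step}, $\ell_k(x^k)=\varphi_k$. Hence $f(x^k)=\varphi_k$ and the
gradient $g$ of $\ell_k$ belongs to $\partial f(x^k)$. Finally,
$2\varphi_kg/\|g\|^2=x^k-x^{k+1}$.
\end{proof}

\section{The algorithm}\label{sec:alg}

Let $f:\R^n\to\R$ be convex and let $x^0\in\R^n$. Balls $B(x,r)$ are closed.

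\begin{condition}\label{con:a}
There is a point $\hat x$ with $f(\hat x)<0$.
\end{condition}

\begin{condition}\label{con:b}
The numbers $R,L>0$ satisfy $\|x^0-\hat x\|\le R$, and $\|g\|\le L$ whenever
$x\in B(\hat x,R)$ and $g\in\partial f(x)$.
\end{condition}

Such numbers always exist, because $\partial f$ is bounded on bounded sets. The
method does not use $\hat x$, $R$ or $L$.

\begin{algorithm}\label{alg}\

\textbf{Initialization}: Start from $x^0$ with $k=0$.

\textbf{Iteration step}: If $f(x^k)\le0$, stop. Otherwise, pick any
$g^k\in\partial f(x^k)$, put
\[
h_k:=f(x^k)/\|g^k\|^2,\qquad x^{k+1}:=x^k-2h_kg^k,
\]
and repeat with $k+1$ in place of $k$.
\end{algorithm}

\begin{definition}\label{def:N}
For $\kappa>1$, we denote by $N_n(\kappa)$ the supremum of the number of steps
over all runs of Algorithm \ref{alg} in $\R^n$ for which Conditions \ref{con:a}
and \ref{con:b} hold with $LR/|f(\hat x)|\le\kappa$.
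\end{definition}

No such bound exists for a smaller relaxation parameter.

\begin{example}
Let $\alpha=1+\rho^2$ with $0<\rho<1$, and let $f(y,s):=(1+\rho)|y|+(1-\rho)s$
on $\R^2$. The points $x^k=\rho^k((-1)^k,1)$ satisfy \eqref{eq:relax}, and
$f(x^k)=2\rho^k>0$ for all $k$. For $0<\alpha\le1$, an infinite run is obtained
from $f(x)=e^x-1$ and $x^0>0$.
\end{example}

\section{Convergence}\label{sec:con}

Fix a run as in Definition \ref{def:N}, not yet known to be finite. After
rescaling the space and $f$, we have $L=R=1$ and $f(\hat x)\le-2\theta$, where
$\theta:=1/(2\kappa)<1/2$. For each step $k$ we write $f_k:=f(x^k)>0$ and
$\ell_k(v):=f_k+\ip{g^k}{v-x^k}$. The first lemma combines standard Fej\'er
estimates with Robinson's error bound \cite{Rob}.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{itemize}
\item[\rm(i)] $\|g^k\|\le1$, $h_k\ge f_k$ and $\sum_kh_k\le\kappa/4$.
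\item[\rm(ii)] The run has a last point or a limit $z$, and $f(z)\le0$.
\item[\rm(iii)] $f_k\ge\theta\|x^k-z\|$.
\item[\rm(iv)] At most $\kappa^3$ steps have $\|x^k-z\|>\theta$. There is a unit
vector $e$ such that $\ip{g^k}{e}\ge\theta$ for all the other steps.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:id} with $v=\hat x$, the run stays in $B(\hat x,1)$ and
$8\theta\sum_kh_k\le1$. This gives (i). Hence the run has finite length, and
$f_k\to0$ if it is infinite. This gives (ii).

By convexity, $p:=x^k+\frac{f_k}{f_k+2\theta}(\hat x-x^k)$ lies in $f_{\le0}$.
Lemma \ref{lem:id} yields $\|z-p\|\le\|x^k-p\|\le f_k/(2\theta)$, and (iii)
follows.

If $\|x^k-z\|>\theta$, then $h_k\ge\theta^2$. By (i), this happens at most
$\kappa^3$ times. Otherwise,
$\ip{g^k}{z-\hat x}=\ell_k(z)-\ell_k(\hat x)\ge-\theta+2\theta$. Since
$\|z-\hat x\|\le1$, we may take for $e$ the direction of $z-\hat x$.
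\end{proof}

\begin{notation}
The steps with $\|x^k-z\|>\theta$ form an initial segment of the run, which we
discard. We move the origin to $z$ and put
\[
t_k:=\|x^k\|,\quad s_k:=\ip{x^k}{e},\quad y^k:=x^k-s_ke,\quad
\sigma_k:=\ip{g^k}{e},\quad b_k:=-\ell_k(0).
\]
Then $\sigma_k\ge\theta$, $0\le b_k\le t_k$ and
\begin{gather}
t_k^2-t_{k+1}^2=4h_kb_k,\qquad s_k-s_{k+1}=2h_k\sigma_k,\label{eq:ts}\\
\ip{g^j}{x^k}-b_j\le f_k=\ip{g^k}{x^k}-b_k\quad\text{for all steps }j,k.
\label{eq:cvx}
\end{gather}
Both $t_k$ and $s_k$ decrease to $0$. In particular, $s_k\ge0$.

We split the steps into consecutive \texttt{stages}. A stage which begins at
$k_0$ has \texttt{radius} $\tau:=t_{k_0}$ and consists of all $k\ge k_0$ with
$t_k>\tau/2$. Its \texttt{type} is the least $\beta\in\{1,2,4,\dots\}$ such that
$\|y^k\|\le\beta f_k$ throughout the stage. By Lemma \ref{lem:basic}(iii),
$\beta<2/\theta$.
\end{notation}

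Motzkin and Schoenberg used the fact that a reflection in a hyperplane through
the limit preserves the distance to the limit. We make this quantitative. Each
stage must contain a step whose offset $b_k$ is not too small, and
\eqref{eq:cvx} then separates $g^k$ from much later subgradients.

We say that we work \emph{in the units of a stage} $S$ when all the quantities
$x^k,f_k,h_k,b_k$ have been divided by its radius. In these units,
\eqref{eq:ts} and $2h_kg^k=x^k-x^{k+1}$ give
\begin{equation}\label{eq:stage}
\frac3{16}\le\sum_{k\in S}h_kb_k\le\frac14,\qquad
\theta\sum_{k\in S}h_k\le\sum_{k\in S}h_k\sigma_k
\le\Big\|\sum_{k\in S}h_kg^k\Big\|\le1.
\end{equation}
Moreover, $h_k\ge f_k\ge\theta/2$ on $S$, so that $|S|\le2\theta^{-2}$.

\begin{lemma}\label{lem:slab}
For each type $\beta$ there is a unit vector $\xi_\beta\perp e$ such that every
stage $S$ of type $\beta$ satisfies, in its own units,
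\[
\sum_{k\in S}h_k|\ip{g^k}{\xi_\beta}|\le\frac8{\beta\theta}.
\]
\end{lemma}

\begin{proof}
For $\beta=1$, any unit vector orthogonal to $e$ works, by \eqref{eq:stage}. Let
$\beta\ge2$ be a type which occurs. Let $p$ be the first step with
$\|y^p\|>\beta f_p/2$, and put $\xi_\beta:=y^p/\|y^p\|$.

If $S$ has type $\beta$, then $p$ lies in $S$ or precedes it. Hence
$f_p\ge\theta t_p\ge\theta/2$ in the units of $S$. Since $\sigma_ks_p\ge0$,
\eqref{eq:cvx} gives $\ip{g^k}{y^p}\le f_p+b_k$, and so
\[
\ip{g^k}{\xi_\beta}\le\frac2\beta\Big(1+\frac{2b_k}{\theta}\Big).
\]
By \eqref{eq:stage}, the positive parts satisfy
$\sum_{k\in S}h_k\ip{g^k}{\xi_\beta}_+\le3/(\beta\theta)$. Using $|a|=2a_+-a$
and \eqref{eq:stage} again, we bound the required sum by
$6/(\beta\theta)+1\le8/(\beta\theta)$.
\end{proof}

\begin{lemma}\label{lem:mark}
Let $S$ be a stage of type $\beta$. There are $k\in S$ and $a\in(0,1]$ such
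that, in the units of $S$,
\begin{equation}\label{eq:mark}
\sigma_k\le156\,b_k,\qquad a\|y^k\|\le b_k\le3a,\qquad
|\ip{g^k}{\xi_\beta}|\le\frac{384\,a}{\beta\theta},\qquad
|S|\le\frac{C\beta a}{\theta^2}.
\end{equation}
\end{lemma}

\begin{proof}
All sums are taken over $S$. Define
\[
v_k:=(\|y^k\|^2+\theta^2)^{1/2},\qquad\gamma_k:=v_k+v_{k+1},\qquad
V:=\sum\frac{h_kb_k}{\gamma_k}.
\]
We have $\|y^k\|\le\gamma_k\le3$, so $V\ge1/16$ by \eqref{eq:stage}. By
\eqref{eq:ts},
\[
v_k-v_{k+1}=\frac{4h_kb_k-2h_k\sigma_k(s_k+s_{k+1})}{\gamma_k}.
\]
The value of $v$ after the last step of $S$ is at most $1$. Summation therefore
yields $2\sum h_k\sigma_ks_k/\gamma_k\le4V+1$. Since
$1\le2t_k\le2s_k+2\gamma_k$ on $S$, we obtain
\begin{equation}\label{eq:V}
\sum\frac{h_k\sigma_k}{\gamma_k}\le4V+3\le52V.
\end{equation}
Next, $v_k\le\|y^k\|+\theta\le3\beta h_k$ and $v_{k+1}\le v_k+2h_k$. Thus
$\gamma_k\le8\beta h_k$ and
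\begin{equation}\label{eq:size}
|S|\le8\beta\sum\frac{h_k}{\gamma_k}\le\frac{416\,\beta V}{\theta}.
\end{equation}
By \eqref{eq:V}, \eqref{eq:stage} and Lemma \ref{lem:slab},
\[
\sum h_k\Big(\frac{\sigma_k}{52\gamma_k}+V\theta
+\frac{V\beta\theta}{8}|\ip{g^k}{\xi_\beta}|\Big)
\le3V=\sum h_k\frac{3b_k}{\gamma_k}.
\]
Hence there is $k\in S$ for which each of the three terms in parentheses is at
most $3b_k/\gamma_k$. Put $a:=\min\{1,b_k/\gamma_k\}$.

The first term gives $\sigma_k\le156b_k$. The inequalities
$a\|y^k\|\le b_k\le3a$ follow from $\|y^k\|\le\gamma_k\le3$ and $b_k\le1$. If
$a<1$, the remaining two estimates follow from the other two terms, from
$V\ge1/16$ and from \eqref{eq:size}. If $a=1$, they follow from $\|g^k\|\le1$
and $|S|\le2\theta^{-2}$.
\end{proof}

\begin{theorem}\label{th:upper}
Under Condition \ref{con:a}, every run of Algorithm \ref{alg} is finite. For
$n\ge4$ and $\kappa>1$,
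\[
N_n(\kappa)\le(C\kappa)^{(n+3)/2}.
\]
\end{theorem}

\begin{proof}
By adding variables on which $f$ does not depend, we may assume that $n\ge4$. In
each stage we mark an index $k$ and a number $a$ as in Lemma \ref{lem:mark}, and
then we return to the original units. Let $\tau$ be the radius of the stage.
Define $A,B\in\{1,\frac12,\frac14,\dots\}$ by $A/2<a\le A$ and
$B/2<b_k/\tau\le B$. By \eqref{eq:mark},
\begin{equation}\label{eq:AB}
B\ge\theta/156,\qquad A\ge B/6,\qquad\sigma_k\in[0,156B].
\end{equation}

Fix $(\beta,A,B)$ and cut $[0,156B]$ into intervals of length $B/8$. We sort the
stages with this triple into at most $C$ classes, according to the interval
which contains $\sigma_k$ and the parity of the position of the stage in the
run.

Let $k<j$ be marked indices in one class, and let $\tau$ be the radius of the
stage of $k$. The stage of $j$ has radius at most $\tau/4$. Hence \eqref{eq:cvx}
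gives
\[
\ip{g^k-g^j}{x^k}\ge b_k-b_j\ge B\tau/2-B\tau/4=B\tau/4.
\]
As $|(\sigma_k-\sigma_j)s_k|\le B\tau/8$, we get
$\ip{g^k-g^j}{y^k}\ge B\tau/8$. By \eqref{eq:mark}, the vector
$v^k:=Ay^k/(2B\tau)$ has norm at most $1$, and we have shown that
\[
\ip{g^k-g^j}{v^k}\ge A/16.
\]
Apply Lemma \ref{lem:chain} of the Appendix in $e^\perp$ to the projections of
the marked subgradients. The last coordinate is taken along $\xi_\beta$, and
\[
d=n-1,\qquad\varepsilon=A/16,\qquad\delta=\min\{1,384A/(\beta\theta)\}.
\]
It follows that the class has at most $C^n(\beta\theta)^{-1/2}A^{-(n-1)/2}$
stages. Each of them has at most $C\beta A\theta^{-2}$ steps. So the total number
of steps is at most
\[
\kappa^3+C^n\theta^{-5/2}\sum_{\beta<2/\theta}\beta^{1/2}
\sum_{B\ge\theta/156}\ \sum_{A\ge B/6}A^{-(n-3)/2}.
\]
These sums run over powers of two, and $(n-3)/2\ge1/2$. The expression is
therefore at most $\kappa^3+C^n\theta^{-3}\theta^{-(n-3)/2}$, which proves the
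theorem.
\end{proof}

\begin{remark}
Let $n\ge4$, and consider any family of half-spaces $\{\ip{a_i}{x}\le\beta_i\}$
with $\|a_i\|=1$, all containing $B(\hat x,r)$. Reflecting in a farthest
half-space is a step of Algorithm \ref{alg} for
$f=\sup_i(\ip{a_i}{\cdot}-\beta_i)$. Hence the Motzkin--Schoenberg method makes
at most $(CR/r)^{(n+3)/2}$ steps, however many half-spaces there are.
\end{remark}

\section{A lower bound}\label{sec:low}

Let $n\ge4$ and write $\R^n=\R^{n-2}\times\R\times\R$. We build a run from
blocks. Each block has a fast part, which approaches the origin, and a long slow
part, which stays on a sphere centered at the origin. By \eqref{eq:step}, the
functions of the slow steps are linear, so they can be used again at every
scale.

Let $K$ be a large even integer and now let $\theta:=\pi/(6K)$. All estimates
below hold once $K$ exceeds an absolute constant. Let $u$ be the first
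coordinate vector of $\R^{n-2}$ and put $e:=(0,\frac1{100},1)$.

\begin{notation}
For a unit vector $w\in\R^{n-2}$ and $0\le k\le K$, the \texttt{fast points} and
their values are
\[
X_k(w):=\big((-1)^k(\cos\omega_k)w,\ 3-\sin\omega_k,\ 1\big),\qquad
\varphi_k:=\cos(\omega_k+\theta),
\]
where $\omega_k:=2k\theta\in[0,\pi/3]$. We have $0.45\le\varphi_k\le1$ and
$\|X_k(w)\|^2=11-6\sin\omega_k$. Put
\[
r:=\|X_K(w)\|-\theta,\qquad q:=r/\sqrt{11},\qquad
r':=r(1+\theta^2/4)^{-1/2}.
\]
Then $r\to2.409\ldots$ as $K\to\infty$, and $q<3/4$.

Let $\eta:=2\arcsin(\theta^2/2)$, and let $J$ be the largest even integer with
$J\eta\le0.05$. Put
\[
\nu(\alpha):=(-\cos\alpha,\sin\alpha),\qquad\alpha_j:=0.4-j\eta,\qquad
\Phi(t):=1+2\sin\big((t+\tfrac12)\eta\big).
\]
Then $\Phi(0)=1+\theta^2$ and $\gamma:=\Phi'(0)/\Phi(0)=(2+o(1))\eta$. For
$0\le j\le J$, the \texttt{slow points} and their values are
\[
Z_j:=r'\big((-1)^j\tfrac\theta2u,\ \nu(\alpha_j)\big),\qquad
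\psi_j:=\tfrac1{40}r'\theta\,\Phi(0)\exp(-\gamma j).
\]
Note that $\|Z_j\|=\|qX_0(w)\|=r$ and $0.9\le\exp(-\gamma j)\le1$.

Each step is given the value of its initial point. The \texttt{fast functions}
of $w$ are the functions of the steps $X_0(w)\to\dots\to X_K(w)\to Z_0$. The
\texttt{slow functions} are those of the steps $Z_0\to\dots\to Z_J$, and of the
steps $Z_J\to qX_0(w)$ with $\ip{w}{u}\le0$.
\end{notation}

As $K\to\infty$ we have, uniformly in $n$ and $w$,
\begin{equation}\label{eq:DE}
\begin{aligned}
D&:=X_K(w)-Z_0=(\tfrac12w,\ 4.352\ldots,\ 0.061\ldots)+o(1),\\
E&:=Z_J-qX_0(w)=(-qw,\ -4.442\ldots,\ 0.099\ldots)+o(1).
\end{aligned}
\end{equation}
Thus $\|D\|^2\to19.2\ldots$ and $4\le\|E\|\le5$, while $\ip De$ and $\ip Ee$
both exceed $0.05$.

\begin{lemma}\label{lem:fast}
Let $\ip g\cdot-b$ be a fast function of $w$. For all $j\le J$ and $k\le K$:
\begin{itemize}
\item[\rm(i)] $\|g\|\le1$, $\ip ge\ge c\theta$ and $\theta/10\le b\le3\theta$;
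\item[\rm(ii)] $\ip g{Z_j}<0$;
\item[\rm(iii)] $\ip g{X_k(\pm w)}\le\varphi_k+b$;
\item[\rm(iv)] $\ip g{X_k(w')}\le\varphi_k$ for every unit vector $w'$ with
$|\ip w{w'}|\le1-400\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
For a step $X_i(w)\to X_{i+1}(w)$, the sum-to-product formulas and
\eqref{eq:step} give
\[
g=\big((-1)^i(\cos\theta)w,\ \sin\theta,\ 0\big),\qquad b=3\sin\theta.
\]
So (i) is clear. Claim (ii) holds because $\theta/2<\sin\theta\cos0.4$. Claim
(iii) holds because
$\cos\theta\cos\omega_k-\sin\theta\sin\omega_k=\varphi_k$.

For the step $X_K(w)\to Z_0$ we have $g=2\varphi_KD/\|D\|^2$. Hence
$\|g\|\le1/4$, and $b/\theta\to0.125\ldots$ by \eqref{eq:step}. Now (i) and (ii)
follow from \eqref{eq:DE}. In (iii), the left-hand side is larger for the point
whose first component is $+(\cos\omega_k)w$. This point is within
$\omega_K-\omega_k$ of $X_K(w)$, so
\[
\ip g{X_k(\pm w)}-b\le\varphi_K+\tfrac14(\omega_K-\omega_k)\le\varphi_k.
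\]
The last inequality uses the concavity of $\cos(\cdot+\theta)$ on $[0,\pi/3]$
and $(\varphi_0-\varphi_K)/\omega_K\to3/(2\pi)>1/4$.

In both cases, the first component of $g$ is within $\theta/10$ of $\mu w$ for
some $\mu$ with $|\mu|\ge1/50$. Let $X$ be the one of the points $X_k(\pm w)$
whose first component is a positive multiple of $\mu w$. Since
$\cos\omega_k\ge1/2$, we have
\[
\ip g{X_k(w')-X}\le-\tfrac1{50}\cdot\tfrac12\cdot400\theta+\tfrac\theta5
<-3\theta.
\]
Together with (i) and (iii), this proves (iv).
\end{proof}

\begin{lemma}\label{lem:slow}
Every slow function is linear. Its gradient $g$ satisfies $\|g\|\le1/19$,
$\ip ge\ge c\theta$, and $\ip g{Z_i}\le\psi_i$ for all $i\le J$.
\end{lemma}

\begin{proof}
Linearity follows from \eqref{eq:step}. For $j<J$ we have
\[
Z_j-Z_{j+1}=r'\theta\,G_j,\qquad
G_j:=\big((-1)^ju,\ \theta\nu'(\alpha_j-\eta/2)\big).
\]
Thus $g=\frac1{20}\exp(-\gamma j)G_j$. Since $\nu'=(\sin,\cos)$, the first two
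bounds follow. Furthermore,
\[
\ip{G_j}{Z_i}=\tfrac12r'\theta\Big((-1)^{j-i}
+2\sin\big((j-i+\tfrac12)\eta\big)\Big)\le\tfrac12r'\theta\,\Phi(j-i).
\]
On $[-J,J]$ the function $\Phi$ is positive and
$(\log\Phi)''=-\eta^2(3+\Phi)/\Phi^2<0$. Hence
$\Phi(t)\le\Phi(0)\exp(\gamma t)$ there, which gives $\ip g{Z_i}\le\psi_i$.

For a step $Z_J\to qX_0(w)$ we have $g=2\psi_JE/\|E\|^2$, and the first two
bounds follow from \eqref{eq:DE}. The first component of $Z_i-Z_J$ is $0$ or
$-r'\theta u$. It contributes a nonpositive amount to $\ip{E}{Z_i-Z_J}$, because
$\ip wu\le0$. The remaining part of $Z_i-Z_J$ has norm at most $r(J-i)\eta$.
Therefore
\[
\ip g{Z_i}\le\psi_J\big(1+\tfrac54(J-i)\eta\big)
\le\psi_J\exp(\gamma(J-i))=\psi_i.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:lower}
For $n\ge4$ and $\kappa>1$, we have $N_n(\kappa)\ge(c\kappa)^{(n+3)/2}$.
\end{theorem}

\begin{proof}
Take a maximal $\sqrt{800\theta}$-separated subset of the ball
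$B(0,\frac12)\subseteq\R^{n-3}$. By comparing volumes, we see that it has
\[
M\ge(3200\theta)^{-(n-3)/2}\ge210
\]
points. The map $v\mapsto(-\sqrt{1-\|v\|^2},v)$ turns them into unit vectors
$w_0,\dots,w_{M-1}$ with $\ip{w_i}u<0$ and
$0\le\ip{w_i}{w_{i'}}\le1-400\theta$ for $i\ne i'$. Extend this list with period
$M$, and put
\[
\lambda:=7\theta/M\le\theta/30,\qquad m_i:=\exp(-\lambda i).
\]
For each integer $0\le i\le(\log2)/\lambda$, block $i$ consists of the points
\[
q^iX_0(w_i),\dots,q^iX_K(w_i),\quad q^iZ_0,\dots,q^iZ_J,
\]
with the values $q^im_i\varphi_k$ and $q^i\psi_j$, respectively. Its last step
leads to $q^{i+1}X_0(w_{i+1})$. Note that $1/2\le m_i\le1$.

By \eqref{eq:step}, the steps from slow points have slow functions as their
functions. A step from a fast point of block $i'$ has the function
\begin{equation}\label{eq:scaled}
m_{i'}\big(\ip g\cdot-q^{i'}b\big),
\end{equation}
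where $\ip g\cdot-b$ is a fast function of $w_{i'}$.

We check the hypothesis of Lemma \ref{lem:real}. At slow points it follows from
Lemmas \ref{lem:slow} and \ref{lem:fast}(ii). At a fast point $q^iX_k(w_i)$, a
slow function is at most $q^i\sqrt{11}/19<q^im_i\varphi_k$. It remains to
evaluate \eqref{eq:scaled} at this point, that is, to show that
\[
Q:=\exp(\lambda(i-i'))\big(\ip g{X_k(w_i)}-q^{i'-i}b\big)\le\varphi_k.
\]
By Lemma \ref{lem:fast}(iii) and (iv), we always have
$\ip g{X_k(w_i)}\le\varphi_k+b$. There are three cases.
\begin{itemize}
\item If $p:=i-i'\ge0$, then $(q^{-p}-1)b\ge p\theta/30\ge\lambda p\varphi_k$.
Hence $Q\le\exp(\lambda p)(1-\lambda p)\varphi_k\le\varphi_k$.
\item If $i<i'<i+M$, then $w_i\ne w_{i'}$, and $Q<\varphi_k$ by Lemma
\ref{lem:fast}(iv).
\item If $i'\ge i+M$, then $Q\le\exp(-7\theta)(\varphi_k+3\theta)<\varphi_k$,
since $\varphi_k\ge0.45$.
\end{itemize}

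Thus the blocks form the beginning of a run of Algorithm \ref{alg} for the
maximum $f$ of the functions of their steps. All these functions have gradients
of norm at most $1$, and all are at most $-c\theta$ at $\hat x:=-e$. So
Conditions \ref{con:a} and \ref{con:b} hold with $L=1$, $R=5$ and
$LR/|f(\hat x)|\le C/\theta$. The number of steps is at least
\[
\frac{J\log2}{\lambda}\ge cM\theta^{-3}\ge(c/\theta)^{(n+3)/2}.
\]
If $\kappa$ exceeds a suitable absolute constant, choose the largest even $K$
with $C/\theta\le\kappa$. For smaller $\kappa$ it suffices to decrease $c$,
because an affine $f$ shows that $N_n(\kappa)\ge1$.
\end{proof}

The long run does not depend on an unfavorable choice of subgradients.

\begin{proposition}
Theorem \ref{th:lower} remains true if only functions $f\in C^\infty(\R^n)$ are
admitted.
\end{proposition}

\begin{proof}
Inspection of the estimates above shows that two different affine functions are
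active only at the points $q^iX_K(w_i)$ and $q^iZ_J$. All the other inequalities
between different functions are strict. There are finitely many of them, so they
survive small perturbations. The ties at $q^iX_K(w_i)$ disappear when we
slightly increase $\varphi_K$.

At $Z_J$, the active functions are those of the steps $Z_J\to qX_0(w)$. Write
them as $\ip{p_w}\cdot$, where $w\in\{w_0,\dots,w_{M-1}\}$. The points $qX_0(w)$
lie on the sphere with center $(0,3q,q)$ and radius $q$, which does not contain
$Z_J$. By \eqref{eq:step}, the $p_w$ are obtained from them by an inversion at
$Z_J$ followed by a similarity. So they are distinct points of a sphere, and
there are vectors $v_w$ with $\ip{p_w-p_{w'}}{v_w}>0$ for $w'\ne w$. Since
$\ip{p_w}{Z_J}=\psi_J$ for all $w$, we may take $v_w\perp Z_J$.

Choose $Z_J^w=Z_J+\varepsilon v_w+O(\varepsilon^2)$ of norm $r$, and give it the
value $\ip{p_w}{Z_J^w}$. The function of the step $Z_J^{w'}\to qX_0(w')$ is
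linear, has gradient $p_{w'}+O(\varepsilon)$, and agrees with $\ip{p_{w'}}\cdot$
at $Z_J^{w'}$. At $Z_J^w$ it therefore equals
$\ip{p_{w'}}{Z_J^w}+O(\varepsilon^2)$. For $w'\ne w$ and small $\varepsilon>0$,
this is less than $\ip{p_w}{Z_J^w}$.

For $j<J$, let $Z_j^w$ be the mirror image of $Z_{j+1}^w$ in $G_j^\perp$, and
keep the function of the $j$th slow step unchanged. In block $i$, replace $Z_j$
by $Z_j^{w_{i+1}}$. This changes the function of the last fast step only
slightly. The new $f$ is affine near the initial point of each constructed step.
Convolution with an even smooth probability density of sufficiently small
support leaves $f$ unchanged near these points. It also preserves convexity and
the bound $L=1$, and changes $f(\hat x)$ by as little as we wish.
\end{proof}

\begin{remark}
For $n\le3$, Theorem \ref{th:upper} gives termination and
$N_n(\kappa)\le N_4(\kappa)$. We have not determined the exact order in these
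dimensions.
\end{remark}

\section{An application}\label{sec:app}

Let $f$ satisfy Condition \ref{con:a}, and let $\F:f_{\le0}\to\R^n$ be
continuous and $\alpha$-strongly monotone. There is a unique $x^*\in f_{\le0}$
such that $\ip{\F(x^*)}{x-x^*}\ge0$ for all $x\in f_{\le0}$
\cite[Theorem 2.3.3]{FP}.

The iterates of the methods in \cite{F86,CGRZ} may be infeasible, so these
methods require assumptions on $\F$ outside the feasible set. Bello Cruz and
Iusem \cite{BI} reduce the infeasibility by an inner loop which uses a known
Slater point. An inner loop of reflections removes it altogether, without such
knowledge.

\begin{theorem}
Let $\rho_k>0$, $\rho_k\to0$ and $\sum_k\rho_k=\infty$. Given
$u^k\in f_{\le0}$, put $z^k:=u^k-\rho_k\F(u^k)/\|\F(u^k)\|$, with $z^k:=u^k$ if
$\F(u^k)=0$. Let $u^{k+1}$ be the last point of a run of Algorithm \ref{alg}
from $z^k$. Then, for any $u^0\in f_{\le0}$, all $u^k$ are feasible,
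$u^k\to x^*$, and the number of reflections per iteration is bounded.
\end{theorem}

\begin{proof}
The sequence is well defined by Theorem \ref{th:upper}. If $\F(u^k)=0$, it equals
$x^*$ from then on, so assume that this never happens. By Lemma \ref{lem:id},
$\|u^{k+1}-v\|\le\|z^k-v\|$ for all $v\in f_{\le0}$.

Choose $\delta>0$ with $B(\hat x,\delta)\subseteq f_{\le0}$, and let $m$ bound
$\|\F\|$ on this ball. For $y:=\hat x+\delta\F(u^k)/\|\F(u^k)\|$ we have
\[
\ip{\F(u^k)}{u^k-y}\ge\alpha\|u^k-y\|^2-m\|u^k-y\|.
\]
If $\|u^k-\hat x\|\ge\delta+m/\alpha$, the right-hand side is nonnegative, and
hence
\[
\|z^k-\hat x\|^2\le\|u^k-\hat x\|^2-\rho_k(2\delta-\rho_k).
\]
In any case, $\|z^k-\hat x\|\le\|u^k-\hat x\|+\rho_k$. Thus $\{u^k\}$ and
$\{z^k\}$ are bounded. One value of $\kappa$ then serves all the inner loops,
and Theorem \ref{th:upper} bounds their lengths.

Put $\mu:=2\alpha/\sup_k\|\F(u^k)\|$ and $a_k:=\|u^k-x^*\|^2$. Since $u^k$ is
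feasible, $\ip{\F(u^k)}{u^k-x^*}\ge\alpha a_k$. Therefore
$a_{k+1}\le(1-\mu\rho_k)a_k+\rho_k^2$. For any $\varepsilon>0$ and all large $k$,
this gives $a_{k+1}-\varepsilon\le(1-\mu\rho_k)(a_k-\varepsilon)$. As
$\sum_k\rho_k=\infty$, we conclude that $\limsup_ka_k\le\varepsilon$.
\end{proof}

\section{Appendix}

The device of covering the points $g^i+u^i$ in the next proof is borrowed from
Dudley's approximation of convex bodies \cite{Dud}.

\begin{lemma}\label{lem:chain}
Let $d\ge2$ and $0<\varepsilon\le\delta\le1$. Let $g^1,\dots,g^m$ and
$v^1,\dots,v^m$ lie in the unit ball of $\R^d$. Suppose that the last coordinate
of each $g^i$ lies in $[-\delta,\delta]$, and that
$\ip{g^i-g^j}{v^i}\ge\varepsilon$ whenever $i<j$. Then
\[
m\le C^d(\delta/\varepsilon)^{1/2}\varepsilon^{-d/2}.
\]
\end{lemma}

\begin{proof}
Divide the last coordinate of each $g^i$ by $\sqrt\delta$ and multiply that of
each $v^i$ by $\sqrt\delta$. This preserves the products $\ip{g^j}{v^i}$. Now
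$\|g^i\|\le2$, $\|v^i\|\le1$, and all last coordinates have modulus at most
$\sqrt\delta$. For $i<m$ we have $\|v^i\|\ge\varepsilon/4$.

Fix $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge\varepsilon/4$, and
consider the indices $i<m$ with $\lambda/2<\|v^i\|\le\lambda$. Put
$u^i:=v^i/\|v^i\|$ and $\rho:=\sqrt{\varepsilon/\lambda}\le2$. Then
$\ip{g^i-g^j}{u^i}\ge\rho^2$ for $j>i$. The points $g^i+u^i$ lie in the product
of a $(d-1)$-dimensional ball of radius $2$ and an interval of length
$6\sqrt\delta/\lambda$. This set can be covered by at most
\[
7(10/\rho)^{d-1}\sqrt{\delta/(\varepsilon\lambda)}
\]
balls of radius $\rho$.

Suppose that $g^i+u^i\in B(p,\rho)$. Then
$\big|\|p-g^i\|^2-1\big|\le2\rho+\rho^2\le4\rho$. For $j>i$,
\[
\|p-g^j\|^2-\|p-g^i\|^2
\ge2\ip{u^i}{g^i-g^j}-2\rho\|g^i-g^j\|+\|g^i-g^j\|^2\ge\rho^2.
\]
So each ball accounts for at most $1+8/\rho\le10/\rho$ indices. Hence at most
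$C^d\lambda^{(d-1)/2}(\delta/\varepsilon)^{1/2}\varepsilon^{-d/2}$ indices belong
to $\lambda$. Summing over $\lambda$ and adding the index $m$ completes the
proof.
\end{proof}

\end{document}
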